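# Sharp Rates for Non-uniform Randomized Sampling by High Order Parzen Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function on $\mathbb R^n$ is observed with noise at points obtained from the grid $h\mathbb Z^n$ by arbitrary shifts of length at most $\Delta$, followed by independent random shifts with density $p$. For every radially non-increasing $p$ we determine the minimax error in Sobolev norms, up to constants independent of $h$, $\Delta$ and $p$. It is given by a one-dimensional integral involving the tail of $p$, and it is attained by Parzen windows whose moments vanish with respect to the sample. The upper bound applies to all densities. It improves a theorem of Zhou, Shi and Zhou, which requires $\Delta$ to decay like a power of $h$. The main step is a geometric inequality showing that, up to a constant, the worst shifts are those that push the grid away from parallel hyperplanes.

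## 1 Introduction and Formal Setting

Our problem is to recover a function $f^*$ on $\mathbb R^n$, together with its derivatives, from a sample $\mathbf z=\{(x_i,y_i)\}_{i\in\mathbb Z^n}$ in which $y_i$ is a noisy value of $f^*(x_i)$. The point $x_i$ comes from the grid point $hi$ by an unknown shift of length at most $\Delta$ and a random shift with density $p$.

The high order Parzen windows $f_{\mathbf z,\sigma}=\sum_i y_i\Phi(\cdot/\sigma,x_i/\sigma)$ were analyzed for $\Delta=0$ in [15], and for $\Delta>0$ by Zhou, Shi and Zhou [14]. Let $\Phi$ have order $J>s$. Suppose that $f^*$, $p$, their derivatives up to order $J+s$, and the noise variance are $O((1+|x|)^{-\eta})$ with $\eta>2n$. Theorem 2.1 of [14] says that for $\sigma=h^{n/(n+2J)}$, with confidence $1-\delta$,

$$\big\|(h/\sigma)^nf_{\mathbf z,\sigma}-f^*\big\|_{H^s(\mathbb R^n)}\le Ch^{\frac{n(J-s)}{n+2J}}\log\frac2\delta\qquad\text{if }\ \Delta\le h^{\frac{n(J-s)}{n+2J}}.\tag{1.1}$$

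The aim of this paper is to remove the restriction on $\Delta$ and to find the exact cost of non-uniformity.

Much is known for a given design. Stone [11] found the optimal rates when the design density is bounded above and below. The dependence on the noise level for regular grids is determined in [5], and noise-free recovery from scattered or random points is treated in [7, 12]. Vanishing design densities are studied in [1, 6], and [9] controls the risk by an integral of reciprocal ball probabilities. These results do not say how unfavorable a design the shifts can produce. That extremal problem is solved in Section 3, and we know of no earlier solution.

We use the sampling model of [14]. Fix integers $0\le s<r$ and numbers $M,L>0$ and $\eta>n$.

**Definition 1.1** Let $0<h\le1$ and $0\le\Delta\le1$, and let $p$ be a probability density on $\mathbb R^n$. A *node sequence* is a sequence $\{t_i\}_{i\in\mathbb Z^n}$ with $|t_i-hi|\le\Delta$. Let $\rho=\{\rho_x\}_{x\in\mathbb R^n}$ be a measurable family of probability measures on $[-M,M]$, and put $f^*(x)=\int y\,d\rho_x$. The *sample* consists of independent pairs $(x_i,y_i)$, where $x_i$ has density $p(\cdot-t_i)$ and, given $x_i$, the value $y_i$ has law $\rho_{x_i}$.

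A dilation reduces any fixed $\Delta$ to the case $\Delta\le1$ and only changes constants.

Let $\Pi$ be the space of polynomials of degree less than $r$. Write $Q(k,b)=bk+[-b,b)^n$ for $k\in\mathbb Z^n$, and $e(f,Q)=\min_{\pi\in\Pi}\sup_Q|f-\pi|$.

**Definition 1.2** The class $\mathcal F$ consists of all $\rho$ with $\operatorname{Var}(\rho_x)\le L(1+|x|)^{-\eta}$ and

$$\|f^*\|_{H^r(\mathbb R^n)}^2+\sum_k\sup_{Q(k,1)}|f^*|^2+\sup_{0<b\le1}b^{n-2r}\sum_ke\big(f^*,Q(k,b)\big)^2\le L.\tag{1.2}$$

The last term is an averaged modulus of smoothness in the spirit of [10]. If $r>n/2$, the Sobolev embedding and the Bramble–Hilbert lemma bound the last two terms by a multiple of the first, for continuous $f^*$. Then (1.2) simply describes a ball of $H^r(\mathbb R^n)$, up to constants. For every $r$, Taylor's formula shows that (1.2) holds with a suitable $L$ whenever $f^*\in C^r$ satisfies the condition of [14],

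$$|D^\alpha f^*(x)|\le c_\eta(1+|x|)^{-\eta},\qquad|\alpha|\le r.\tag{1.3}$$

Our windows use local polynomial fitting, a classical device [8, 11]. Fix $\phi\in C_c^\infty((-1,1)^n)$ with $\sum_k\phi(\cdot-k)\equiv1$. Fix an integer $K=K(n,r)$ with the following property: when $[-1,1)^n$ is cut into $(2K)^n$ equal cubes, every $\pi\in\Pi$ satisfies $|\pi|\ge\frac12\sup_{[-1,1)^n}|\pi|$ throughout one of them. Such a $K$ exists because $\sup|\nabla\pi|\le C\sup|\pi|$ on the cube. Let $a=a(n)$ be the constant of Proposition 3.4.

**Definition 1.3** Let $0<\sigma\le1$. The *cells* are the cubes $I=a\sigma(j+[0,1)^n)$, $j\in\mathbb Z^n$, and the *blocks* are the cubes $Q_k=Q(k,Ka\sigma)$. Let $N_I=\#\{i:x_i\in I\}$. A cell is *rich* if $N_I\ge\sigma^{n-2r}$ and *poor* otherwise. If all cells of $Q_k$ are rich, let $\hat\pi_k$ minimize

$$\sum_{I\subset Q_k}\frac1{N_I}\sum_{x_i\in I}\big(y_i-\pi(x_i)\big)^2$$

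over $\pi\in\Pi$. Otherwise let $\hat\pi_k=0$. With $\phi_k(x)=\phi(x/(Ka\sigma)-k)$, set $\hat f_{\mathbf z,\sigma}=\sum_k\phi_k\hat\pi_k$.

Every translate of a cell contains a bounded number of nodes, so $\mathbf E(N_I)<\infty$. The minimizer is unique by the choice of $K$. Thus $\hat f_{\mathbf z,\sigma}(x)=\sum_iy_i\Phi_{\mathbf x}(x,x_i)$ for a window $\Phi_{\mathbf x}$ of width $O(\sigma)$ that depends on $\mathbf x=\{x_i\}$. If the blocks containing $x$ have only rich cells, then

$$\sum_i\Phi_{\mathbf x}(x,x_i)=1,\qquad\sum_i\Phi_{\mathbf x}(x,x_i)(x_i-x)^\alpha=0\quad(0<|\alpha|<r).$$

These are the moment conditions of [14], with the sample in place of Lebesgue measure. The estimator does not use the nodes, and it depends on $h,\Delta,p$ only through $\sigma$.

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $n,r,\eta,M,L$ and $\phi$. The symbol $\asymp$ means equality up to such constants.

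## 2 Main Results

Let $q\ge0$ be a radially non-increasing function such that $p\ge q(\cdot-x^\circ)$ for some $x^\circ\in\mathbb R^n$. The choice $q=0$ is allowed. With $1/0=\infty$, define

$$G(u)=\int_{\{x^1>u\}}q(x)\,dx,\qquad\Lambda(D)=\frac1D\int_0^D\frac{du}{G(u)}\quad(D>0),$$

and put $\Lambda(D)=1$ for $D\le0$. The function $\Lambda$ is non-decreasing. Call $\sigma\in(0,1]$ *admissible* if

$$\sigma^{n+2r}\ge h^n\Lambda(\Delta-\sigma).\tag{2.1}$$

The admissible widths form an interval containing $1$. We denote its infimum by $\sigma_*$. Always $\sigma_*\ge h^{n/(n+2r)}\ge h$.

**Theorem 2.1** *Let $p$ be any probability density and let $\sigma$ be admissible. For every node sequence, every $\rho\in\mathcal F$ and every $0<\delta<1$, with confidence $1-\delta$,*

$$\|\hat f_{\mathbf z,\sigma}-f^*\|_{H^s(\mathbb R^n)}\le C\sigma^{r-s}\sqrt{\log\frac2\delta}.$$

**Theorem 2.2** *Let $p$ be radially non-increasing and take $q=p$. There is a node sequence such that every estimator $\tilde f$, even one that knows $p$ and the nodes, satisfies*

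$$\sup_{\rho\in\mathcal F}\mathbf P\big(\|\tilde f-f^*\|_{H^s(\mathbb R^n)}\ge c\,\sigma_*^{r-s}\big)\ge\frac18.$$

*Consequently, uniformly in $h$, $\Delta$ and $p$,*

$$\inf_{\tilde f}\ \sup_{\{t_i\}}\ \sup_{\rho\in\mathcal F}\ \mathbf E\|\tilde f-f^*\|_{H^s(\mathbb R^n)}\asymp\sigma_*^{r-s}.\tag{2.2}$$

To compare with (1.1), take $r=J+s$ and $q=0$. The width $\sigma=h^{n/(n+2r)}$ is admissible whenever $\Delta\le h^{n/(n+2r)}$, a range containing that of (1.1). With no assumption on $p$, we obtain the bound $Ch^{nJ/(n+2J+2s)}\sqrt{\log(2/\delta)}$. Its exponent, which is Stone's, is strictly larger than that of (1.1) when $s>0$. A nonzero $q$ allows $\Delta$ to stay fixed.

**Corollary 2.3** *Fix $p$ and $\Delta$.*

(i) *Suppose that $p$ is continuous and positive on some ball of radius greater than $\Delta$. Then Theorem 2.1 gives the bound $C_{p,\Delta}\,h^{n(r-s)/(n+2r)}\sqrt{\log(2/\delta)}$. This order in $h$ is optimal, even under* (1.3).

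(ii) *Suppose that the support of $p$ is compact and contains no closed ball of radius $\Delta$. Then the minimax error does not tend to zero with $h$, even under* (1.3).

The next corollary describes the transition between these two cases.

**Corollary 2.4** *Let $p$ be proportional to $(R_0^2-|x|^2)^\beta$ on $\{|x|<R_0\}$ and zero elsewhere, where $0<R_0<1$ and $\beta\ge0$. Suppose $\gamma:=\beta+\frac{n-1}2>0$, and put $\epsilon_h=h^{n/(n+2r+\gamma)}$. Up to constants that also depend on $R_0$ and $\beta$, the minimax error* (2.2) *equals*

$$\begin{cases}\big(h^n(R_0-\Delta)^{-\gamma}\big)^{\frac{r-s}{n+2r}}&\text{if }\Delta\le R_0-\epsilon_h,\\[1mm] h^{\frac{n(r-s)}{n+2r+\gamma}}&\text{if }|\Delta-R_0|\le\epsilon_h,\\[1mm] (\Delta-R_0)^{r-s}&\text{if }\Delta\ge R_0+\epsilon_h.\end{cases}$$

For example, the uniform density on a planar disc of radius $\Delta$ gives the rate $h^{4(r-s)/(4r+5)}$. The elementary pointwise lower bound on the density of the sampling points would give $\beta+n$ in place of $\gamma$.

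The estimator in (1.1) cannot handle a fixed $\Delta>0$. By [14, (4.2) and (4.3)], it differs from $f^*h^n\sum_ip(\cdot-t_i)$ by a term tending to zero in probability. For $t_i=hi+\Delta\operatorname{sgn}(i_1)e_1$, the Riemann sums $h^n\sum_ip(x-t_i)$ tend to $1-\int_{|u^1|\le\Delta}p(x-u)\,du$. So that estimator is inconsistent for every nowhere vanishing $f^*$ covered by [14].

The theorems and corollaries are proved in Section 5. We do not determine the exact rate near the threshold for non-radial $p$, or for the smaller class (1.3).

## 3 Bounding the Sampling Density

Constants in this section depend only on $n$. Balls $B(x,R)$ are closed, cubes are parallel to the axes, and $|A|$ is the Lebesgue measure of $A$. In the first two lemmas, $T:\mathbb R^n\to\mathbb R^n$ is a Borel map with $|T(y)-y|\le1$, and

$$m_R(x)=\big|\{y:T(y)\in B(x,R)\}\big|.$$

The first lemma says that few balls of radius slightly above $1$ can receive little mass. Its pairing of Voronoi regions with their polar bodies is inspired by the use of the Mahler volume in polytope approximation [2]. Its first step is a random sampling argument of the kind used in [4].

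**Lemma 3.1** *Let $0<\tau\le1$, and let $A\subset B(0,2)$ be a Borel set on which $m_{1+\tau}\le\lambda$. Then $\tau^n|A|\le C\lambda^2$.*

**Proof** We may assume $|A|>0$. Then $\lambda\ge|B(0,\tau)|>0$. Put $\Omega=B(0,4)$. For a finite set $X\subset A$, let $d_X$ be the distance to $X$, with $d_\emptyset=\infty$, and let

$$U(X)=\big\{y\in B(0,3):\ d_X(u)^2\le|u-y|^2+\tau\ \text{ for all }u\in\Omega\big\}.$$

This set increases with $X$. For $y\in U(X)$, the choice $u=T(y)$ gives $d_X(T(y))\le1+\tau$. Hence

$$|U(X)|\le\lambda\,\#X.\tag{3.1}$$

Draw $k=\lfloor|A|/(2\lambda)\rfloor+1$ independent uniform points from $A$. By (3.1), each of them lies in the set $U$ of the other $k-1$ with probability at most $1/2$. So for some outcome at least $k/2$ of the points do not. These points form a set $X$ with $\#X\ge|A|/(4\lambda)$, and for each $x\in X$ there is $u_x\in\Omega$ such that

$$|u_x-x'|^2>|u_x-x|^2+\tau\qquad\text{for all }x'\in X\setminus\{x\}.\tag{3.2}$$

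It remains to prove $\#X\le C\lambda\tau^{-n}$.

For $x\in X$, the function

$$\psi_x(u)=|u-x|^2-d_X(u)^2=\max_{x'\in X}\big(|u-x|^2-|u-x'|^2\big)$$

is a maximum of affine functions. It is non-negative and vanishes at $x$. Define the convex sets

$$V_x=\{u\in\Omega:\psi_x(u)=0\},\qquad S_x=\{u\in\Omega:\psi_x(u)\le\tau\}\supset B(x,\sqrt\tau).$$

If $u\in S_x$, each affine function with $x'\ne x$ is at most $\tau$ at $u$ and less than $-\tau$ at $u_x$. Hence $(u+u_x)/2\in V_x$, and $|S_x|\le2^n|V_x|$. The Voronoi regions $V_x$ overlap in null sets, so

$$\sum_{x\in X}|S_x|\le2^n|\Omega|.\tag{3.3}$$

Now let

$$P_x=\{z:\ |\langle z,u-x\rangle|\le\tau/8\ \text{ for all }u\in S_x\}\subset B(0,\sqrt\tau/8).$$

By John's theorem there is a centered ellipsoid $E$ such that $S_x$ contains a translate of $E$ and lies in a translate of $nE$. Then $S_x-x\subset2nE$, so $P_x$ contains $\frac\tau{16n}E^\circ$, where $E^\circ$ is the polar of $E$. Since $|E||E^\circ|=|B(0,1)|^2$,

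$$|P_x|\ge c\,\tau^n/|S_x|.\tag{3.4}$$

Let $z\in P_x$ and $u\in\Omega$. By convexity, $x+\frac{\tau}{\tau+\psi_x(u)}(u-x)\in S_x$. Therefore $|\langle z,u-x\rangle|\le(\tau+\psi_x(u))/8$. For $y=x+z$ we have

$$|u-y|^2-d_X(u)^2=\psi_x(u)-2\langle z,u-x\rangle+|z|^2,$$

and thus

$$\tfrac34\psi_x(u)-\tfrac14\tau\ \le\ |u-y|^2-d_X(u)^2\ \le\ \tfrac54\psi_x(u)+\tfrac{17}{64}\tau.\tag{3.5}$$

The left inequality shows that $x+P_x\subset U(X)$.

The sets $x+P_x$ are disjoint. Indeed, suppose that $y$ lies in both $x+P_x$ and $x'+P_{x'}$, with $x'\ne x$. By (3.2), $\psi_x(u_x)=0$ and $\psi_{x'}(u_x)>\tau$. At $u=u_x$, the middle term of (3.5) is then at most $17\tau/64$ and greater than $\tau/2$, which is impossible.

By (3.1), (3.4), the Schwarz inequality and (3.3),

$$\lambda\,\#X\ge\sum_{x\in X}|P_x|\ge c\,\tau^n\sum_{x\in X}\frac1{|S_x|}\ge c\,\tau^n(\#X)^2.$$

This is the required bound. ■

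Next we compare the average of $m_R$ over a set with the volume of a spherical cap. One cutting hyperplane serves for all radii. Put $\kappa=1/(2\sqrt n)$.

**Lemma 3.2** *Let $A\subset[0,\kappa]^n$ be a Borel set with $|A|>0$. There is $\theta\in[c|A|,1/2]$ such that, for every $R>0$,*

$$\lambda(R):=\frac1{|A|}\int_Am_R\ \ge\ c\sqrt{\frac{|A|}\theta}\ \big|B(0,R)\cap\{x^1>1-\theta\}\big|.$$

**Proof** For a nonempty compact set $F$, let $\operatorname{sh}(F)$ be the sum of the $(n-1)$-dimensional measures of its projections onto the $n$ coordinate hyperplanes. For $n=1$ this equals $1$. Put

$$S=\inf\{\operatorname{sh}(F):F\subset A\text{ compact},\ |F|\ge|A|/2\},\qquad\theta=\frac{\kappa|A|}{128\,S}.$$

Since $|A|/(2\kappa)\le S\le n$, we have $c|A|\le\theta\le1/2$. We prove two estimates:

$$\lambda(1+2\tau)\ge c\sqrt S\,\tau^{\frac{n+1}2}\quad(0<\tau\le1),\qquad\lambda(1-\theta)\ge c\sqrt S\,\theta^{\frac{n+1}2}.\tag{3.6}$$

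For the first, Markov's inequality and inner regularity give a compact $F\subset A$ with $|F|\ge|A|/2$ on which $m_{1+2\tau}\le3\lambda(1+2\tau)$. The set $F+B(0,\tau)\subset B(0,2)$ has measure at least $2\tau S/n$, and $m_{1+\tau}\le3\lambda(1+2\tau)$ on it. Lemma 3.1 gives the estimate.

For the second, start with a set in the definition of $S$ for which $\operatorname{sh}\le2S$. By Markov's inequality it has a compact subset $F$ with $|F|\ge|A|/4$ on which $m_{1-\theta}\le8\lambda(1-\theta)$. Let $F'$ be the compact set of those $x\in F$ such that, for each of the $2n$ vectors $e=\pm e_j$, there is $u_e\ge4\theta/\kappa$ with $x+u_ee\in F$. Necessarily $u_e\le\kappa$.

On a line parallel to $e_j$, the conditions for $\pm e_j$ can fail only within distance $4\theta/\kappa$ of the first or last point of $F$. Hence

$$|F\setminus F'|\le\frac{8\theta}\kappa\operatorname{sh}(F)\le\frac{|A|}8,\qquad|F'|\ge\frac{|A|}8.$$

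Let $x\in F'$ and $|z|\le1+\theta$. If $|z|\le1/2$, then $x+z\in B(x,1-\theta)$. Otherwise $\langle z,e\rangle\ge\kappa$ for some $e=\pm e_j$, and

$$|z-u_ee|^2\le(1+\theta)^2-2\kappa u_e+u_e^2\le(1+\theta)^2-\kappa u_e\le(1-\theta)^2.$$

So $B(x,1+\theta)$ is covered by $2n+1$ balls of radius $1-\theta$ centered in $F$. It follows that $m_{1+\theta}\le8(2n+1)\lambda(1-\theta)$ on $F'$. Lemma 3.1 yields $\lambda(1-\theta)^2\ge c|A|\theta^n\ge cS\theta^{n+1}$, which completes the proof of (3.6).

Let $V(R)$ be the volume of the cap in the statement. We need $\lambda(R)\ge c\sqrt S\,V(R)$. For $R\le3$ we have $V(R)\le C(R-1+\theta)_+^{(n+1)/2}$, so there is nothing to prove when $R\le1-\theta$. For $1-\theta<R\le1+\theta$, use the second estimate in (3.6) and the monotonicity of $\lambda$. For $1+\theta<R\le3$, use the first with $\tau=(R-1)/2$. For $R>3$, use $m_R\ge|B(0,R-1)|\ge cV(R)$ and $S\le n$. ■

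The two lemmas give our main inequality.

**Proposition 3.3** *Let $D>0$, and let $T$ be a Borel map with $|T(y)-y|\le D$. Put $w(x)=\int p(x-T(y))\,dy$. For every cube $Q$ of side at least $D$,*

$$\frac1{|Q|}\int_Q\frac{dx}{w(x)}\le C\Lambda(D).$$

**Proof** Replacing $p$ by $q(\cdot-x^\circ)$ decreases $w$, and the shift by $x^\circ$ only translates $Q$. So we may take $w(x)=\int q(x-T(y))\,dy$. Replacing $T(y)$ by $T(Dy)/D$ and $q(x)$ by $D^nq(Dx)$ reduces the claim to $D=1$. By covering $Q$ with cubes of side $\kappa$ and translating, it suffices to bound the integral of $1/w$ over $[0,\kappa]^n$ by $C\Lambda(1)$.

Write $q=\int_0^\infty\mathbf 1_{\{q>t\}}\,dt$. Up to a null set, each $\{q>t\}$ is a centered ball. Integrating Lemma 3.2 in $t$ gives, for $A$ and $\theta$ as in that lemma,

$$\frac1{|A|}\int_Aw\ge c\sqrt{|A|/\theta}\ G(1-\theta).$$

Let $w^*$ be the non-decreasing rearrangement of $w$ on $[0,\kappa]^n$. For $0<v<\kappa^n$, choose $A$ with $|A|=v$ on which $w\le w^*(v)$. Since $G$ is non-increasing and $\theta\ge cv$,

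$$\frac1{w^*(v)}\le\frac{C\sqrt\theta}{\sqrt v\,G(1-\theta)}\le\frac C{\sqrt v}\int_{\theta/2}^\theta\frac{du}{\sqrt u\,G(1-u)}\le\frac C{\sqrt v}\int_{cv/2}^1\frac{du}{\sqrt u\,G(1-u)}.$$

Integrate in $v$ and exchange the integrals. As $\int_0^{2u/c}v^{-1/2}dv\le C\sqrt u$, the result is at most $C\int_0^1du/G(1-u)=C\Lambda(1)$. ■

We now return to the sample. Write $\nu(I)=\sum_i\mathbf P(x_i\in I)$ for the expected number of sampling points in a set $I$.

**Proposition 3.4** *There is $a=a(n)\ge1$ such that, for every admissible $\sigma$, every node sequence and every unit cube $U$, the cells $I$ of side $a\sigma$ satisfy*

$$\sum_{I\cap U\ne\emptyset}\frac1{\nu(I)}\le\frac12\sigma^{2r-n}.$$

*In particular, $\nu(I)\ge2\sigma^{n-2r}$ for every cell.*

**Proof** Put $T_0(y)=t_i$ for $y\in hi+[0,h)^n$, and $D=(\Delta-\sigma)_+$. Let $T(y)$ be the point of $B(y,D)$ nearest to $T_0(y)$. Since $h\le\sigma$,

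$$|T(y)-T_0(y)|\le\Delta+\sqrt n\,h-D\le2\sqrt n\,\sigma.$$

Define $w$ as in Proposition 3.3. That proposition also holds when $D=0$, because then $w\equiv1$.

Take $a\ge8\sqrt n$, and let $I'$ be the open cube concentric with $I$ and of half its side. If $\xi$ has density $p$, then $T(y)+\xi\in I'$ implies $T_0(y)+\xi\in I$. Therefore

$$\nu(I)=h^{-n}\int\mathbf P\big(T_0(y)+\xi\in I\big)\,dy\ge h^{-n}\int_{I'}w.$$

By the Schwarz inequality, $1/\nu(I)\le h^n|I'|^{-2}\int_{I'}1/w$. The cells meeting $U$ lie in a cube of side $3a$. So Proposition 3.3 and (2.1) give

$$\sum_{I\cap U\neq\emptyset}\frac1{\nu(I)}\le Ch^n\Big(\frac2{a\sigma}\Big)^{2n}(3a)^n\Lambda(\Delta-\sigma)\le C\Big(\frac{12}a\Big)^n\sigma^{2r-n}.$$

Here $C$ does not depend on $a$, and it remains to take $a$ large. ■

## 4 Sample Error and Approximation Error

In this section $\sigma$ is admissible and $\rho\in\mathcal F$. The noise is handled by the following concentration inequality [3, Theorem 6.10].

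**Lemma 4.1** *Let $\xi$ be a random vector in $[0,1]^m$ with independent coordinates. Let $F$ be convex and $1$-Lipschitz for the Euclidean norm. Then $\mathbf P(F(\xi)>\mathbf EF(\xi)+t)\le e^{-t^2/2}$ for all $t>0$.*

Put $\varepsilon_i=y_i-f^*(x_i)$. For a rich cell $I$ with center $c_I$, define the vector

$$Z_I=\Big(\frac1{N_I}\sum_{x_i\in I}\varepsilon_i\Big(\frac{x_i-c_I}{a\sigma}\Big)^\alpha\Big)_{|\alpha|<r}.$$

For every cell $I$, let $v_I$ be the supremum of $(1+|x|)^{-\eta}+|f^*(x)|^2$ over the $2^n$ blocks containing $I$. We measure the sample error by

$$\mathcal S=\sum_{I\text{ rich}}|Z_I|^2+\sum_{I\text{ poor}}v_I.$$

**Proposition 4.2** *With confidence $1-\delta$, we have $\mathcal S\le C\sigma^{2r-n}\log(2/\delta)$.*

**Proof** Let $U$ range over the unit cubes of the integer grid. Blocks have bounded diameter, so (1.2) and $\eta>n$ give $\sum_U\max_{I\cap U\neq\emptyset}v_I\le C$. By Proposition 3.4,

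$$\overline W:=\sum_I\frac{v_I}{\nu(I)}\le C\sigma^{2r-n}.$$

Put $\zeta_I=1/N_I$ for rich cells and $\zeta_I=1$ for poor cells, and let $W=\sum_Iv_I\zeta_I$. Always $\zeta_I\le1$. If $N_I\ge\nu(I)/2$, then $I$ is rich by Proposition 3.4, and $\zeta_I\le2/\nu(I)$. Since $N_I$ is a sum of independent Bernoulli variables, Chernoff's bound gives $\mathbf P(N_I<\nu(I)/2)\le e^{-\nu(I)/8}$. Hence

$$\mathbf E\exp\big(\nu(I)\zeta_I/8\big)\le e^{1/4}+1\le3.$$

The ratio $W/\overline W$ is a convex combination of the variables $\nu(I)\zeta_I$. By Jensen's inequality, $\mathbf E\exp(W/(8\overline W))\le3$. So with confidence $1-\delta/2$,

$$W\le C\sigma^{2r-n}\log(6/\delta).\tag{4.1}$$

This bounds the contribution of the poor cells.

Now condition on $\mathbf x$. The $\varepsilon_i$ are then independent and centered, and each lies in an interval of length $2M$. Let $Y=(\sum_I|Z_I|^2)^{1/2}$, with the sum taken over a finite family of rich cells. The variance condition gives $\mathbf E(Y^2\mid\mathbf x)\le CW$. Also $Y$ is a seminorm in the $\varepsilon_i$, and

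$$Y^2\le C\sum_I\frac1{N_I}\sum_{x_i\in I}\varepsilon_i^2\le C\sigma^{2r-n}\sum_I\sum_{x_i\in I}\varepsilon_i^2.$$

Thus $Y$ is convex, with Lipschitz constant at most $C\sigma^{r-n/2}$. By Lemma 4.1, with conditional probability at least $1-\delta/2$,

$$Y\le C\sqrt W+C\sigma^{r-n/2}\sqrt{\log(2/\delta)}.$$

The right side does not depend on the finite family. By monotone convergence, the same statement holds for the family of all rich cells. Together with (4.1), this proves the proposition. ■

The approximation error is bounded for each sample separately.

**Proposition 4.3** *Almost surely, $\|\hat f_{\mathbf z,\sigma}-f^*\|_{H^s(\mathbb R^n)}^2\le C\sigma^{2(r-s)}+C\sigma^{n-2s}\mathcal S$.*

**Proof** The blocks have side $2Ka\sigma$, and $\sigma\le1$. For $g\in H^r(Q_k)$, Leibniz's rule and the scaled interpolation inequality for intermediate derivatives give

$$\|\phi_kg\|_{H^s}\le C\sum_{|\alpha|\le s}\sigma^{|\alpha|-s}\|D^\alpha g\|_{L^2(Q_k)}\le C\sigma^{\frac n2-s}\sup_{Q_k}|g|+C\sigma^{r-s}\sum_{|\alpha|=r}\|D^\alpha g\|_{L^2(Q_k)}.$$

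Apply this to $g=\hat\pi_k-f^*$. Derivatives of order $r$ annihilate $\hat\pi_k$, and each point lies in $2^n$ blocks. Since $\hat f_{\mathbf z,\sigma}-f^*=\sum_k\phi_k(\hat\pi_k-f^*)$,

$$\|\hat f_{\mathbf z,\sigma}-f^*\|_{H^s}^2\le C\sigma^{2(r-s)}+C\sigma^{n-2s}\sum_k\sup_{Q_k}|\hat\pi_k-f^*|^2.\tag{4.2}$$

If $Q_k$ contains a poor cell $I$, its term in the last sum is at most $v_I$.

Suppose that all cells of $Q_k$ are rich. Let $\pi_k$ attain $d_k:=e(f^*,Q_k)$, put $g=\hat\pi_k-\pi_k$, and write $\|g\|=\sup_{Q_k}|g|$. By the choice of $K$ and the normal equations,

$$\frac14\|g\|^2\le\sum_{I\subset Q_k}\frac1{N_I}\sum_{x_i\in I}g(x_i)^2=\sum_{I\subset Q_k}\frac1{N_I}\sum_{x_i\in I}\big(f^*(x_i)-\pi_k(x_i)+\varepsilon_i\big)g(x_i).$$

The coefficients of $g$ in the basis $((x-c_I)/(a\sigma))^\alpha$ are bounded by $C\|g\|$. So the right side is at most $C\|g\|(d_k+\sum_{I\subset Q_k}|Z_I|)$, and

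$$\sup_{Q_k}|\hat\pi_k-f^*|^2\le Cd_k^2+C\sum_{I\subset Q_k}|Z_I|^2.$$

Finally, $\sum_kd_k^2\le C\sigma^{2r-n}$. This follows from the third term of (1.2) when $Ka\sigma\le1$. Otherwise $\sigma\asymp1$, and it follows from the second term. Substitution in (4.2) completes the proof. ■

## 5 Deriving Convergence Rates

**Proof of Theorem 2.1** Insert the bound of Proposition 4.2 into Proposition 4.3. With confidence $1-\delta$, the squared error is at most $C\sigma^{2(r-s)}\log(2/\delta)$. ■

For the lower bound we use Assouad's method (see [13]), with amplitudes that vary in one coordinate. Let $0<\ell\le1$. The *layer* over an open interval $E$ of length $\ell$ consists of the $\lfloor1/\ell\rfloor^{n-1}$ cubes $E\times\ell(k+(0,1)^{n-1})$, $k\in\mathbb Z^{n-1}$, that lie in $E\times[0,1]^{n-1}$.

**Lemma 5.1** *Fix $p$ and a node sequence. Let $E_1,\dots,E_m\subset[0,4]$ be disjoint open intervals of length $\ell$. Suppose that $\nu(I)\le\nu_j<\infty$ for every cube $I$ of the layer over $E_j$, and that*

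$$\sum_{j=1}^m\frac1{\nu_j}\ge2^{-n-4}\ell^{2r-1}.\tag{5.1}$$

*Then every estimator satisfies $\sup_{\rho\in\mathcal F}\mathbf P(\|\tilde f-f^*\|_{H^s}\ge c\ell^{r-s})\ge1/8$.*

**Proof** Any $\nu_j=0$ can be replaced by a small positive number without violating (5.1). For a small constant $\epsilon>0$, define $b_j>0$ by

$$b_j^2=\epsilon^2\ell^{2r-1}\frac{\nu_j^{-1}}{\sum_l\nu_l^{-1}}.$$

Then $\sum_jb_j^2=\epsilon^2\ell^{2r-1}\le\epsilon^2$ and $b_j^2\nu_j\le C\epsilon^2$. Write $b_I=b_j$ for the cubes $I$ of layer $j$, and let $c_I$ be their centers. Fix a nonzero $\chi\in C_c^\infty((-\frac12,\frac12)^n)$ with $|\chi|\le1$. For signs $\omega=(\omega_I)$, put

$$f_\omega(x)=\sum_I\omega_Ib_I\,\chi\big((x-c_I)/\ell\big).$$

We check (1.2). First, $\|f_\omega\|_{H^r}^2\le C\ell^{1-2r}\sum_jb_j^2=C\epsilon^2$. For $b\le\ell$, each layer meets at most $C\ell b^{-n}$ of the cubes $Q(k,b)$. Taylor's formula gives

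$$\sum_ke\big(f_\omega,Q(k,b)\big)^2\le C\ell b^{-n}(b/\ell)^{2r}\sum_jb_j^2=C\epsilon^2b^{2r-n}.$$

For $\ell\le b\le1$, each layer meets at most $Cb^{1-n}$ of them, so

$$\sum_k\sup_{Q(k,b)}|f_\omega|^2\le Cb^{1-n}\epsilon^2\ell^{2r-1}\le C\epsilon^2b^{2r-n}.$$

Hence (1.2) holds when $\epsilon$ is small.

Let $M_0=\min\{M,\sqrt L(1+4\sqrt n)^{-\eta/2}\}$, and take $\epsilon\le M_0/2$. For $x\in[0,4]^n$, let $\rho_x^\omega$ be the law on $\{-M_0,M_0\}$ with mean $f_\omega(x)$. For other $x$, let it be the point mass at $0$. Then $\rho^\omega\in\mathcal F$.

Suppose that $\omega$ and $\omega'$ differ only at one cube $I$, in layer $j$. The Kullback–Leibler divergence between $\rho^\omega_x$ and $\rho_x^{\omega'}$ vanishes for $x\notin I$. For $x\in I$, it is at most the $\chi^2$-divergence, which equals $4f_\omega(x)^2/(M_0^2-f_\omega(x)^2)\le6b_j^2/M_0^2$. By independence, the divergence between the two laws of $\mathbf z$ is at most $6b_j^2\nu_j/M_0^2$. This is at most $1/2$ for small $\epsilon$. By Pinsker's inequality, their total variation distance is at most $1/2$.

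Let $\tilde\omega$ minimize $\|\tilde f-f_{\tilde\omega}\|_{H^s}$, and draw $\omega$ uniformly. Then $\mathbf P(\tilde\omega_I\ne\omega_I)\ge1/4$ for each $I$. Therefore

$$H=\frac{\sum_Ib_I^2\,\mathbf 1_{\{\tilde\omega_I\ne\omega_I\}}}{\sum_Ib_I^2}\in[0,1]$$

has mean at least $1/4$. So for some fixed $\omega$ we have $\mathbf P(H\ge1/8)\ge1/8$. The lemma now follows from

$$4\|\tilde f-f_\omega\|_{H^s}^2\ge\|f_{\tilde\omega}-f_\omega\|_{H^s}^2\ge c\,\ell^{n-2s}H\sum_Ib_I^2\ge c\,\epsilon^2\ell^{2(r-s)}H.\qquad■$$

**Proof of Theorem 2.2** If $\xi$ has density $p$, then $\nu(I)=\mathbf E\,\#\{i:t_i\in I-\xi\}$. A cube of side $\ell\ge h$ contains at most $(2\ell/h)^n$ points of any translate of $h\mathbb Z^n$.

*Case 1: $\sigma_*\le2h^{n/(n+2r)}$.* Take $t_i=hi$ and $\ell=h^{n/(n+2r)}$, with $\lfloor1/\ell\rfloor$ intervals in $[0,1]$. We may take $\nu_j=(2\ell/h)^n=2^n\ell^{-2r}$. Then (5.1) holds, and Lemma 5.1 gives the lower bound.

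*Case 2: $\sigma_*>2h^{n/(n+2r)}$.* Put $\ell=\sigma_*/2>h$ and $D=\Delta-\ell$. Since $\ell$ is not admissible,

$$h^n\Lambda(D)>\ell^{n+2r}>h^n.\tag{5.2}$$

In particular $D>0$. Define

$$t_i=\begin{cases}hi+\Delta e_1&\text{if }hi_1\in[0,2\Delta)+4\Delta\mathbb Z,\\ hi-\Delta e_1&\text{otherwise.}\end{cases}$$

All nodes are at distance at least $\Delta$ from the hyperplanes $x^1\in4\Delta\mathbb Z$. Use the intervals

$$E_{k,j}=4\Delta k+\big((j-1)\ell,\,j\ell\big),\qquad0\le k<\lfloor1/\Delta\rfloor,\quad1\le j\le\lfloor\Delta/\ell\rfloor.$$

Let $I$ be a cube over $E_{k,j}$. Then $I-\xi$ contains no node unless $|\xi^1|\ge\Delta-j\ell$, an event of probability $2G(\Delta-j\ell)$. It never contains more than $2(2\ell/h)^n$ nodes. So we may take

$$\nu_{k,j}=2^{n+2}(\ell/h)^nG(\Delta-j\ell).$$

Let $\Sigma=\ell\sum_j1/G(\Delta-j\ell)$. Since $1/G$ is non-decreasing, $\Sigma\ge\int_0^Ddu/G(u)=D\Lambda(D)$. The first term alone gives $\Sigma\ge\ell/G(D)\ge\ell\Lambda(D)$. Hence $\Sigma\ge\Delta\Lambda(D)/2$, and by (5.2),

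$$\sum_{k,j}\frac1{\nu_{k,j}}\ge\frac1{2\Delta}\,2^{-n-2}\Big(\frac h\ell\Big)^n\frac{\Delta\Lambda(D)}{2\ell}\ge2^{-n-4}\ell^{2r-1}.$$

Lemma 5.1 again gives the lower bound.

For the upper bound in (2.2), integrate the tail estimate of Theorem 2.1 with the admissible width $\sigma=\min\{2\sigma_*,1\}$. ■

**Proof of Corollary 2.3** (i) Take for $q$ a small multiple of the indicator of a ball of radius greater than $\Delta$. Then $G(\Delta)>0$ and $\Lambda(\Delta-\sigma)\le1/G(\Delta)$. So $\sigma=\min\{1,(h^n/G(\Delta))^{1/(n+2r)}\}$ is admissible.

For optimality, note that the construction in Case 1 above works for every density. There $b_j^2\le2\epsilon^2\ell^{2r}$, so the functions $f_\omega$ satisfy (1.3) when $\epsilon$ is small.

(ii) The function $y\mapsto\max_{|t-y|\le\Delta}\operatorname{dist}(-t,\operatorname{supp}p)$ is continuous and positive, and it tends to infinity with $|y|$. Hence it is bounded below by some $\epsilon_0>0$. Let $t_i$ be a maximizer for $y=hi$. Then almost surely $|x_i|\ge\epsilon_0$ for all $i$, whatever $h$ is. Even without noise, the sample cannot distinguish $0$ from a fixed small smooth bump supported in $\{|x|<\epsilon_0\}$. ■

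**Proof of Corollary 2.4** The first marginal of $p$ is proportional to $(R_0^2-u^2)_+^\gamma$. Hence $G(u)\asymp(R_0-u)_+^{\gamma+1}$ for $u\ge0$. It follows that $\Lambda(D)\asymp(R_0-D)^{-\gamma}$ for $-1\le D<R_0$, and $\Lambda(D)=\infty$ for $D\ge R_0$. Up to a constant factor, (2.1) therefore reads

$$\sigma^{n+2r}(R_0-\Delta+\sigma)_+^\gamma\ge h^n.$$

If $R_0-\Delta\ge\epsilon_h$, the number $(h^n(R_0-\Delta)^{-\gamma})^{1/(n+2r)}$ is at most $R_0-\Delta$, and so it is comparable to $\sigma_*$. If $|\Delta-R_0|\le\epsilon_h$, then $\sigma_*\asymp\epsilon_h$. If $\Delta-R_0\ge\epsilon_h$, every admissible width exceeds $\Delta-R_0$, and $\min\{1,C(\Delta-R_0)\}$ is admissible. The three rates now follow from (2.2). ■
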